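# The Price of Predicting $k$ Steps Ahead: Matching Upper and Lower Bounds with Constant $4/\pi^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary real sequence bounded by $A$ is to be predicted $k$ steps ahead, under squared error, nearly as well as by the best $m$th-order linear predictor chosen in hindsight. The standard treatment of delay runs $k$ one-step learners in turn and pays a regret of $kmA^2\ln n$. This is optimal when the regressors are supplied externally. We ask whether it remains optimal when the regressors are the past of the sequence itself, and show that it does not. Whenever $\ln k\ll m\ll k$, the minimax regret is $(4/\pi^2+o(1))\,kmA^2\ln n$. The constant is the squared first Fourier coefficient of a square wave. The threshold $\ln k$ is necessary: for $m\ll\ln k$ the constant is at least $1/2$, and for $m=1$ it equals $1$.

## I. Introduction

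We consider a deterministic, unknown sequence $x_1,\dots,x_n\in[-A,A]$, with $x_t=0$ for $t\le0$. A $k$-ahead algorithm knows $n$ and forms $\hat x_t$ from $x_1,\dots,x_{t-k}$. It competes with all linear functions of $\phi_t=(x_{t-k},\dots,x_{t-k-m+1})^T$, so the minimax regret is
$$R_n(k,m)=\inf_{\hat x}\ \sup_{x}\Big\{\sum_{t=1}^n(x_t-\hat x_t)^2-\inf_{w\in\mathbb R^m}\sum_{t=1}^n(x_t-w^T\phi_t)^2\Big\}.\tag{1}$$
Let $\underline c(k,m)$ and $\overline c(k,m)$ be the lower and upper limits of $R_n(k,m)/(kmA^2\ln n)$ as $n\to\infty$.

Vanli and Kozat [1] pose this game and give bounds of order $m\ln n$ in which $k$ does not appear. Their upper bound, however, concerns coefficients fitted on samples up to time $t-1$, so it does not measure the cost of the delay.

Without delay, the leading term against a ridge-penalized comparator is $mA^2\ln n$ [2]–[4]. Unpenalized comparators with external regressors are treated in [5], [6]. Weinberger and Ordentlich [7] handle delay by interleaving $k$ learners and prove this optimal in their setting; see [8] for expert advice. For linear regression, interleaving gives $kmA^2\ln n$. Repeating each example of Vovk's lower bound [3] $k$ times shows that this constant is optimal for external regressors. Recent work gives bounds of the same order with variable delays [9], and polylogarithmic bounds for multi-step prediction of stochastic systems [10]. We know of no determination of the constant in (1) for $k>1$.

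In (1), every label later becomes a regressor, and the regressors are shifts of one signal. Does this make delay cheaper, and by how much? Our main result is that
$$\underline c(k,m),\ \overline c(k,m)\ \longrightarrow\ \frac4{\pi^2}\qquad\text{when }\ \frac m{\ln k}\to\infty\ \text{ and }\ \frac mk\to0 .\tag{2}$$

Several ingredients come from earlier work. Holding a random sign for $k$ steps follows [7]. The log-determinant estimate is that of [3], [4], and the use of minimax duality follows [11]. Lemma 2 is a form of the Rokhlin lemma for commuting endomorphisms [12], proved here by a standard random-labeling device. The geometrically spaced poles in Lemma 6 follow Newman [13].

Section II proves the lower bounds and Section III the upper bounds. Section IV treats randomization and regularization.

*Notation.* By scaling, $A=1$. The delay operator is $(Sx)_t=x_{t-1}$. We identify a vector $w$ with the filter $W(z)=\sum_{i=0}^{m-1}w_iz^i$, so that $w^T\phi_t=(W(S)x)_{t-k}$. Integrals over frequencies use the probability measure $d\nu/2\pi$, and distances between frequencies are taken modulo $2\pi$.

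## II. Lower Bounds

**Theorem 1:**

*(a) As $m\to\infty$ and $m/k\to0$, we have $\underline c(k,m)\ge4/\pi^2-o(1)$.*

*(b) Fix $\lambda>1$ and let $\vartheta=\sum_{j\in\mathbb Z}\lambda^{-j^2}$. As $m^2\lambda^m/k\to0$, we have $\underline c(k,m)\ge1/(2\vartheta)-o(1)$.*

*(c) For every $k$, we have $\underline c(k,1)\ge1$.*

If $m=o(\ln k)$, every $\lambda$ is allowed in (b), and the bound becomes $1/2$. If $k=10^m$, the choice $\lambda=9$ gives $0.408\ldots>4/\pi^2=0.405\ldots$. Thus (2) can already fail when $m$ is proportional to $\ln k$.

We first give a general device and then apply it to three families of waveforms.

### A. From Waveforms to Regret

Let $u=(u^{(1)},\dots,u^{(N)})$ be a random list of sequences, not almost surely zero. Each is supported on $\{1,\dots,k\}$ and takes values in $[-1,1]$. Define a deterministic quadratic form and a random linear form by
$$\mathcal Q(W)=E\sum_{b=1}^N\|W(S)u^{(b)}\|^2,\qquad \mathcal C(W)=\sum_{b=2}^N\langle u^{(b)},W(S)u^{(b-1)}\rangle .$$

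**Lemma 1:** *For any random nonzero real filter $W$ of degree less than $m$, possibly dependent on $u$,*
$$km\,\underline c(k,m)\ge E\,\frac{\mathcal C(W)^2}{N\,\mathcal Q(W)}.$$

*Proof:* Concatenate $\sigma_1u^{(1)},\dots,\sigma_Nu^{(N)}$, with independent uniform signs $\sigma_b$, to obtain a sequence $\xi$. For $0\le i,j<m$, let $g$ have entries $\sum_t\xi_t\xi_{t-k-i}$ and let $G$ have entries $\sum_t\xi_{t-i}\xi_{t-j}$. Then $Eg=0$, and $\Sigma=EG$ is the positive definite matrix of $\mathcal Q$. Put $\Gamma=E\,g^T\Sigma^{-1}g$.

The products $\sigma_b\sigma_{b'}$, $b>b'$, are orthonormal. The coefficient of $\sigma_b\sigma_{b-1}$ in $w^Tg$ is the $b$th term of $\mathcal C(W)$. Hence Cauchy–Schwarz gives
$$\Gamma\ge E\frac{(w^Tg)^2}{\mathcal Q(W)}\ge E\frac{\mathcal C(W)^2}{N\mathcal Q(W)}.$$
It remains to show that $km\,\underline c\ge\Gamma$. Since $\Gamma$ depends on finitely many moments of $u$, Carathéodory's theorem lets us assume that $u$ takes finitely many values.

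Divide time into episodes. Each consists of an independent copy of $\xi$ followed by $k+m$ zeros. Write $\xi_t$ for the whole concatenation, and $g^i,G^i$ for the quantities of episode $i$. Fix a small $\eta>0$. During episode $i$, generate
$$x_t=(w^i)^T\phi_t+(1-\eta)\xi_t,$$
where $w^1=0$ and
$$w^{i+1}=w^i+\Delta^i,\qquad \Delta^i=\mathbf 1\{\|w^i\|_1\le\eta/2\}\,\frac{\Sigma^{-1}g^i}{i+i_0}.$$
The $\Delta^i$ are martingale differences. For large $i_0$ we always have $\|w^i\|_1\le\eta$, and by Chebyshev's inequality each indicator equals $1$ with probability at least $1-\eta$. By induction, $|x_t|\le1$ and $|x_t-\xi_t|\le2\eta$.

The sign in $\xi_t$ affects neither $w^i$ nor the samples up to time $t-k$. Thus every algorithm has $E(x_t-\hat x_t)^2\ge(1-\eta)^2E\xi_t^2$.

Let $I$ be the number of complete episodes, and use the comparator $w^{I+1}$. Put $\tilde g^i=(1-\eta)\sum\xi_t\phi_t$ and $\tilde G^i=\sum\phi_t\phi_t^T$, with sums over episode $i$. Expand $w^{I+1}-w^i=\sum_{j=i}^I\Delta^j$ and use martingale orthogonality. The expected regret is then at least
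$$\sum_{j=1}^IE\Big[2(\Delta^j)^T\tilde g^j-(\Delta^j)^T\Big(\sum_{i\le j}\tilde G^i\Big)\Delta^j\Big]-O(1).$$
Here $\tilde g^j=g^j+O(\eta)$. By the law of large numbers, $j^{-1}\sum_{i\le j}\tilde G^i=\Sigma+O(\eta)+o(1)$ in $L^1$. The $j$th term is therefore at least $(\Gamma-O(\eta)-o(1))/j$. Sum over $j$, note that $\ln I\sim\ln n$, and let $\eta\to0$. $\square$

*Proof of Theorem 1(c):* Take $W=1$ and $u^{(b)}=1$ on $\{1,\dots,k\}$. Then $\mathcal C=(N-1)k$ and $\mathcal Q=Nk$. Let $N\to\infty$. $\square$

### B. Square Waves

A square wave has the largest possible fundamental, but its harmonics reveal the filter's response at other frequencies. We therefore draw frequencies so that the harmonics fall where far more data are already available. For a density $p$ on the circle, let $p_a$ be the density of $a\omega$ when $\omega\sim p$.

**Lemma 2:** *For every $M\ge2$ and $\varepsilon\in(0,1)$, there is an even, positive, piecewise constant density $p$ such that $p_a\le\varepsilon p$ for all $2\le a\le M$, outside a set of measure at most $\varepsilon$.*

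*Proof:* Let $\mathcal A$ consist of the positive integers whose prime factors are at most $M$ and have exponents less than $H$. For each $a\le M$, the ratio $|\mathcal A\cap a\mathcal A|/|\mathcal A\cup a\mathcal A|$ tends to $1$ as $H\to\infty$.

Cut $[0,\pi]$ into $H'$ equal intervals, give them independent uniform labels, and extend the labeling evenly to the circle. Let $r(\omega)$ be the least $r\in\mathcal A$ that maximizes the label of $r\omega$.

If $\omega/\pi$ is irrational and $H'$ is large, the points $r\omega$, $r\in\mathcal A\cup a\mathcal A$, have independent labels. If the largest belongs to an element of $\mathcal A\cap a\mathcal A$, then $r(\omega)=a\,r(a\omega)$. Take $H$ and then $H'$ large. By Fubini's theorem, some labeling satisfies this identity for all $a\le M$ outside a set $Z$ of measure at most $\varepsilon/M^2$.

Let $p\propto r^{-\log_2(1/\varepsilon)}$. Then $p(\omega')\le\varepsilon p(a\omega')$ for $\omega'\notin Z$ and $2\le a\le M$. Since $p_a(\omega)$ is the average of $p$ over the $a$ preimages of $\omega$, the claim holds outside $\bigcup_{a\le M}aZ$. This set has measure at most $\varepsilon$. $\square$

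*Proof of Theorem 1(a):* Let $s(y)=2\sum_{a=1}^Mc_a\cos ay$ be a Fejér mean of $\operatorname{sign}\cos y$. Then $|s|\le1$, and $c_1\to2/\pi$ as $M\to\infty$. Draw $\omega$ from the density in Lemma 2, and draw an independent uniform phase $\theta$. Cut $s(\omega t+\theta)$, $1\le t\le Nk$, into $N$ consecutive blocks to obtain $u$.

Given $\omega$, the autocorrelation is $\rho_\omega(j)=2\sum_ac_a^2\cos a\omega j$. Its average over $\omega$ has spectral density $f=2\sum_ac_a^2p_a$, a positive step function. With $F_k$ the Fejér kernel,
$$\mathcal Q(W)=Nk\int|W|^2\,(f*F_k).$$
Choose $w_i=\cos\omega(k+i)$. Fix $\omega$ such that $\omega/\pi$ is irrational and $f$ is continuous at $\omega$. The function $|W|^2$ has integral $m/2+O(1)$ and concentrates at $\pm\omega$. Thus $\mathcal Q(W)=Nkm\,(f(\omega)/2+o(1))$. Since $m/k\to0$, we also have
$$E[\mathcal C(W)\mid\omega]=(N-1)\sum_{i<m}(k-i)\,w_i\,\rho_\omega(k+i)=(N-1)km\,(c_1^2+o(1)).$$
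Lemma 1, Jensen's inequality and Fatou's lemma give
$$\liminf\underline c(k,m)\ge\Big(1-\frac1N\Big)^2\,2c_1^4\int\frac pf\ \ge\ \Big(1-\frac1N\Big)^2\frac{2c_1^4(1-\varepsilon)}{2c_1^2+\varepsilon}.$$
The last step uses Lemma 2 and $2\sum_a c_a^2\le1$. Let $\varepsilon\to0$ and $N,M\to\infty$. $\square$

### C. Lacunary Sinusoids

*Proof of Theorem 1(b):* For $0\le j<m$, define $\omega_j\in(0,\pi/3)$ and $\alpha_j$ by
$$1-e^{-\mathrm i\omega_j}=d_je^{\mathrm i\alpha_j},\qquad d_j=\lambda^{j-m}.$$
Fix a small $\gamma>0$ and put $q=\lfloor\gamma k/m\rfloor$. Convolve the indicator of $\{1,\dots,k-m(q-1)\}$ with $m$ uniform distributions on $\{0,\dots,q-1\}$. The resulting window $h$ is supported on $\{1,\dots,k\}$ and takes values in $[0,1]$. It equals $1$ at all but $2\gamma k$ of these points, and $\|(1-S)^ih\|_\infty\le(2/q)^i$ for $i\le m$.

We have
$$(1-S)(e^{\mathrm i\omega t}h)=e^{\mathrm i\omega t}\big[(1-e^{-\mathrm i\omega})+e^{-\mathrm i\omega}(1-S)\big]h,$$
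and $(1+2/(qd_0))^m\to1$ by hypothesis. The binomial theorem now gives, uniformly in $j,l<m$, $t$ and $\theta$,
$$(1-S)^j\big[h_t\cos(\omega_lt+\theta)\big]=d_l^{\,j}\big[h_t\cos(\omega_lt+\theta+j\alpha_l)+o(1)\big].$$
The left side is supported on at most $k+m$ points.

Draw $j$ with probability $P_j\propto\lambda^{-j^2}$. Take $u^{(b)}_t=h_t\cos(\omega_jt+bj\alpha_j)$ and $W=(1-z)^j$. Since $k\omega_0\to\infty$,
$$\mathcal C(W)\ge(N-1)k\,d_j^{\,j}\big(\tfrac12-2\gamma-o(1)\big),\qquad \mathcal Q(W)\le Nk\big(\tfrac12+o(1)\big)\sum_lP_l\,d_l^{\,2j}.$$
Because $P_ld_l^{2j}=\lambda^{-(l-j)^2}P_jd_j^{2j}$, the last sum is at most $\vartheta P_jd_j^{2j}$. In the limit, followed by $\gamma\to0$ and $N\to\infty$, each of the $m$ values of $j$ thus contributes at least $k/(2\vartheta)$ to Lemma 1. $\square$

## III. A Spectral Approach to Regret Minimization

**Theorem 2:** *For all $k$ and $m$, we have $\overline c(k,m)\le1$. Moreover, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $k\ge2$ and $m\le k$,*
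$$\overline c(k,m)\le\frac4{\pi^2}+\varepsilon+C_\varepsilon\frac{\ln k}m .$$

Together with Theorem 1, this proves (2), and it shows that $R_n(k,1)\sim kA^2\ln n$.

A real signal bounded by $1$ has Fourier coefficients at most about $2/\pi$, except near rational multiples of $2\pi$ with small denominator. We call those frequencies resonant. We first bound the regret by a sum of variances. We then show that the nonresonant part obeys the factor $(2/\pi)^2$, apart from $O(\ln k)$ dimensions, and that the resonant part is negligible.

In this section, $o(\cdot)$ refers to $n\to\infty$ with everything else fixed, uniformly over sequences and their distributions. The constants in $O(\varepsilon)$ are absolute.

### A. Reduction to a Sum of Variances

**Lemma 3:** *There is a constant $C=C(k,m)$ such that, for all $n$ and $x$, some $w$ with $\|w\|\le C$ attains the inner infimum in (1) to within $C$.*

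*Proof:* Here sequence norms are taken over $1\le t\le n$. The loss of $w$ is $\|P(S)x\|^2$, where $P=1-z^kW$. The admissible $P$ are the real polynomials of degree less than $k+m$ with $P\equiv1\pmod{z^k}$.

Fix $\Lambda\ge2$ and factor an optimal $P$ as $\prod_i(1-\alpha_iz)=P_1P_2$, where $P_1$ contains the factors with $|\alpha_i|>\Lambda$. Let $T$ be the Taylor polynomial of $1/P_2$ of degree $k-1$. Its coefficients have $\ell^1$ norm at most $C_1\Lambda^{k-1}$, with $C_1=C_1(k,m)$. The coefficients of $P'=TP_2$ are bounded in terms of $k,m,\Lambda$.

If $\deg P_1<k$, then $P_1=T$, so $P=P'$ and we are done. If $\deg P_1\ge k$, then $P'$ is admissible. For $|\alpha|\ge2$, the inequality $\|y\|\le|y_n|+\|Sy\|$ implies
$$\|y\|\le2|y_n|+2\|(\alpha^{-1}-S)y\|.$$
Apply this once for each factor of $P_1$, starting from $y=P_2(S)x$. All the intermediate sequences are bounded in terms of $k,m,\Lambda$. We obtain $\|P_2(S)x\|\le C_2+(2/\Lambda)^k\|P(S)x\|$, and hence
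$$\|P'(S)x\|\le C_3+2^kC_1\Lambda^{-1}\|P(S)x\|.$$
Choose $\Lambda\ge2^{k+1}C_1$ and square. $\square$

Extend $x$ by zero after time $n$, and put
$$\delta=\sqrt{\ln n},\qquad V_t=\delta I+\sum_{s\le t}\phi_s\phi_s^T .$$
For complex filters and vectors, write $\|W\|_t^2=w^*V_tw$ and $|g|_t^2=g^*V_t^{-1}g$. Let $h_t=|\phi_t|_t^2$. For a subspace $U\subseteq\mathbb C^m$, let
$$|g|_{t,U}=\max\{|w^Tg|:w\in U,\ \|W\|_t\le1\}.$$
Then $|g|_t^2=|g|_{t,U}^2+|g|_{t,U^\perp}^2$, where the complement is taken in the $V_t$ inner product.

The shift structure gives the following property, for filters of degree less than $m$:
$$|W'|=|W|\text{ on the unit circle}\quad\Longrightarrow\quad\|W'\|_t^2\le(1+m^2/\delta)\|W\|_t^2.\tag{3}$$
Indeed, let $X(z)=\sum_{s\le t-k}x_sz^s$. Then $\int|W|^2(\delta+|X|^2)$ equals $\|W\|_t^2$ plus $m-1$ nonnegative terms, each at most $m\|w\|^2$.

**Lemma 4:** *For large $n$, $\sum_th_t\le m\ln n$. Further, let $U$ have codimension $d$, and let $\ell$ be a positive integer. Let $a:\mathbb Z\to[0,\infty)$ be independent of $n$, with $\sum_j|j|a(j)<\infty$ and $\sum_ba(t-b\ell)\le\alpha$ for all $t$. Then, uniformly in $U$,*
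$$\sum_{b,t}a(t-b\ell)\,|\phi_t|^2_{b\ell,U^\perp}\le(\alpha d+o(1))\ln n.$$

*Proof:* Put $h_t'=|\phi_t|_{t,U}^2$. We have $1-h_t=\det V_{t-1}/\det V_t$. The same identity holds for $h'_t$ and the restrictions to $U$. Hence
$$\sum_t(h_t-h_t')\le\sum_t\ln\frac{1-h_t'}{1-h_t},$$
and the right side is the total increase of $\ln(\det V_t/\det V_t|_U)$. This ratio is the determinant of a $d\times d$ Schur complement, whose eigenvalues lie in $[\delta,\delta+mn]$. So the sum is at most $d\ln n$ for large $n$. The case $U=\{0\}$ is the first claim.

With $\kappa=1+m|t-s|/\delta$ we have $\kappa^{-1}V_t\preceq V_s\preceq\kappa V_t$. Therefore
$$|\phi_t|_{s,U^\perp}^2\le\kappa h_t-h_t'/\kappa\le(h_t-h_t')+2m|t-s|h_t/\delta.$$
Set $s=b\ell$, sum with the given weights, and use $\delta\to\infty$. $\square$

Now let $x$ have a finitely supported distribution. Write $E_s$ for conditional expectation given the samples up to time $s$. Define
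$$d_{s,t}=E_sx_t-E_{s-1}x_t,\qquad D_s=\sum_{t=s}^{s+k-1}d_{s,t}\phi_t .$$

**Lemma 5:** *With the supremum taken over these distributions,*
$$R_n\le\sup\sum_sE|D_s|^2_{s+k-1}+o(\ln n).$$

*Proof:* Fan's theorem [14] permits exchanging a minimum over a compact convex set with a supremum over a convex set, if the payoff is continuous and convex in the first variable and concave in the second. Apply it to $[-1,1]$-valued strategies, with the product topology, and to finitely supported distributions. The best reply to a distribution is $\mu_t=E_{t-k}x_t$, with expected loss $\sum_tE(x_t^2-\mu_t^2)$.

Let $M_s=E_s\sum_{t\le s+k}x_t\phi_t$ and
$$\Psi_s=|M_s|_{s+k}^2=\max_w\,\big(2w^TM_s-w^TV_{s+k}w\big).$$
The least loss up to time $n+k$ with penalty $\delta\|w\|^2$ is $\sum_t x_t^2-\Psi_n$. By Lemma 3, the comparator loss in (1) is at least $\sum_t x_t^2-\Psi_n-O(\delta)$.

We have $M_s=M_{s-1}+D_s+\mu_{s+k}\phi_{s+k}$. Since $2\mu y-y^2\le\mu^2$,
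$$\Psi_s\le|M_{s-1}+D_s|_{s+k-1}^2+\mu_{s+k}^2.$$
The matrix $V_{s+k-1}$ is known at time $s-1$, and $E_{s-1}D_s=0$. Taking expectations and summing from $\Psi_0=0$ gives $E\Psi_n\le\sum_sE|D_s|_{s+k-1}^2+\sum_tE\mu_t^2$, which proves the claim. $\square$

The number $h_t$ is known at time $t-k$, and $\sum_{s>t-k}E_{t-k}d_{s,t}^2\le1$. Hence
$$\sum_s\sum_{t=s}^{s+k-1}E\,d_{s,t}^2h_t\le m\ln n.\tag{4}$$
Cauchy–Schwarz gives $|D_s|_{s+k-1}^2\le k\sum_{t=s}^{s+k-1}d_{s,t}^2h_t$. So $\overline c\le1$.

### B. Nonresonant Frequencies

Fix $\varepsilon\in(0,1/2)$. Choose a trigonometric polynomial $T\ge|\cos|$, of degree $q$, with mean at most $2/\pi+\varepsilon/2$. Put $Q=q!$, and let $\operatorname{dist}(\omega)$ be the distance from $\omega$ to $(2\pi/Q)\mathbb Z$. There is a constant $C_0=C_0(\varepsilon)\ge\pi$ such that, for real $|x_j|\le1$,
$$\Big|\frac1L\sum_{j<L}e^{-\mathrm i\omega j}x_j\Big|\le\frac2\pi+\varepsilon\qquad\text{whenever }L\operatorname{dist}(\omega)\ge C_0.\tag{5}$$
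Indeed, the left side is at most $\max_\theta L^{-1}\sum_jT(\omega j+\theta)$, and $|\sum_{j<L}e^{\mathrm ia\omega j}|\le\pi/\operatorname{dist}(\omega)$ for $1\le a\le q$.

From now on $k$ is large in terms of $\varepsilon$. Put $\ell=Q\lfloor\varepsilon^2k/Q\rfloor$ and
$$I_b=\{(b-1)\ell+1,\dots,b\ell\},\qquad\Phi_by=\sum_{t\in I_b}y_t\phi_t .$$
For an integer $J$, let $\Pi$ be the circular convolution on $I_b$ with multiplier
$$\hat\Pi(\nu)=\Big(1-\frac{\ell\operatorname{dist}(\nu)}{2\pi J}\Big)_+,\qquad \nu\in\frac{2\pi}\ell\mathbb Z.$$
This multiplier is nonzero at no more than $2QJ$ frequencies. For $\ell\ge2QJ$, the kernel of $\Pi$ is a Fejér kernel sampled at the multiples of $Q$, so it is nonnegative with sum $1$. Thus $y^b=(I-\Pi)(x|_{I_b})$, extended by zero, satisfies $|y_t^b|\le2$ and $\|y^b\|^2\le\ell$.

**Lemma 6:** *There are $J$ and $C$, depending only on $\varepsilon$, such that for every sequence $x$,*
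$$\sum_b|\Phi_by^b|_{b\ell}^2\le\ell\,\big[(4/\pi^2+O(\varepsilon))m+C\ln k+o(1)\big]\ln n .$$

*Proof:* Fix $b$, and write $y=y^b$ and $Y(\nu)=\sum_ty_te^{\mathrm i\nu t}$. Put $\eta=\varepsilon/(2C_0)$ and $\varrho(\omega)=\max\{\operatorname{dist}(\omega),J/\ell\}$. We require $J\ge1/\eta$.

*Step 1: energy in a narrow band.* We claim that for every $\omega$,
$$\int_{|\nu-\omega|\le\eta\varrho(\omega)}|Y(\nu)|^2\le(4/\pi^2+O(\varepsilon))\,\ell.\tag{6}$$
Let $L=\lceil C_0/\varrho\rceil$, so that $L\le2C_0/\varrho\le\varepsilon\ell$. Let $F(z)=L^{-1}\sum_{j<L}(e^{-\mathrm i\omega}z)^j$. On the band in (6), $|F|\ge1-\varepsilon$.

The circular convolution of $F$ with $y$ has norm at most $(2/\pi+\varepsilon)\sqrt\ell$. If $\operatorname{dist}(\omega)\ge J/\ell$, this follows from (5), because circular convolutions commute and $I-\Pi$ is a contraction. Otherwise $L\ge\pi\ell/J$, and it follows from
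$$|F(e^{\mathrm i\nu})|\,(1-\hat\Pi(\nu))\le\min\Big\{1,\frac\pi{L|\nu-\omega|}\Big\}\frac{\ell|\nu-\omega|+J}{2\pi J}\le\frac1\pi .$$
The ordinary convolution differs from the circular one at no more than $2L$ positions, where its modulus is at most $2$. So $\|F(S)y\|^2\le(2/\pi+\varepsilon)^2\ell+8\varepsilon\ell$. Parseval's identity gives (6).

*Step 2: a random all-pass filter.* Consider the points $\alpha=(1-r)\zeta$, where $\zeta^Q=1$ and $r\in[J/(8\ell),1)$ is a power of two. List each point $M$ times. The list has length $d=O(QM\ln k)$. Let $B$ be the product of the factors
$$B_\alpha(z)=\frac{z-\alpha}{1-\bar\alpha z}$$
over a random sublist, in which each entry is kept independently with probability $1/2$. For $z=e^{\mathrm i\omega}$ and $z'=e^{\mathrm i\nu}$, put
$$\chi(\omega,\nu)=\big|E\,B(z)\overline{B(z')}\big|=\prod_\alpha\frac{|B_\alpha(z)+B_\alpha(z')|}2\le1 .$$
Suppose $|\nu-\omega|>\eta\varrho$, where $\varrho=\varrho(\omega)$. Choose $\zeta$ nearest to $z$ and $r\in[\varrho/8,\varrho/4]$. Then $|z-\alpha|\le2\varrho$, and
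$$|B_\alpha(z)-B_\alpha(z')|=\frac{(1-|\alpha|^2)|z-z'|}{|z-\alpha||z'-\alpha|}\ge\frac1{16}\cdot\frac{|z-z'|}{|z-z'|+2\varrho}\ge\frac\eta{80}.$$
So $\chi(\omega,\nu)\le(1-(\eta/160)^2)^{M/2}\le\varepsilon$ for a suitable $M=M(\varepsilon)$, which does not depend on $J$.

Let $f\in\ell^2(\mathbb Z)$ have Fourier transform $\hat f$. The symmetry of $\chi$, the arithmetic–geometric mean inequality and (6) give
$$E|\langle f,B(S)y\rangle|^2\le\iint\chi(\omega,\nu)|\hat f(\omega)|^2|Y(\nu)|^2\le(4/\pi^2+O(\varepsilon))\,\ell\,\|f\|^2.\tag{7}$$

*Step 3: localization in time.* By causality, $B(S)y$ vanishes before $I_b$. Put $\kappa=1/(\varepsilon^2\ell)$ and require $J\ge16/\varepsilon^2$, so that $\kappa\le r/2$ for every listed point. On $|z|=1+\kappa$,
$$|B_\alpha(z)|^2=1+\frac{(1-|\alpha|^2)(|z|^2-1)}{|1-\bar\alpha z|^2}\le1+\frac{24\kappa}r .$$
Thus $|B|^2\le\exp(384QM/(\varepsilon^2J))$ there. Fix $J$ so large that this is at most $2$. Parseval's identity on this circle and $|y_t|\le2$ give
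$$\sum_{j\ge1}(1+\kappa)^{2j}|(B(S)y)_{b\ell+j}|^2\le16/\kappa=16\varepsilon^2\ell.\tag{8}$$
Apply (7) to the part of $f$ on $I_b$. Apply (8) and Cauchy–Schwarz to the part after $I_b$, noting that $(1+\kappa)^{-2j}\le e^{-j/\ell}$. Combine the two with
$$|v+v'|^2\le(1+\varepsilon)|v|^2+(2/\varepsilon)|v'|^2.\tag{9}$$
The result is
$$E|\langle f,B(S)y\rangle|^2\le\ell\sum_ta(t-b\ell)|f_t|^2,\tag{10}$$
where $a(j)=4/\pi^2+O(\varepsilon)$ for $-\ell<j\le0$, $a(j)=32\varepsilon e^{-j/\ell}$ for $j\ge1$, and $a(j)=0$ otherwise. In particular, $\sum_ba(t-b\ell)\le4/\pi^2+O(\varepsilon)$.

*Step 4: summation.* Let $U$ consist of the filters of degree less than $m$ that are divisible by $\prod_\alpha(1-\bar\alpha z)$, the product being over the whole list. Its codimension is at most $d$. For $W\in U$, the function $BW$ is again a polynomial of degree less than $m$, with the same modulus on the unit circle. Since $B(S)$ is unitary,
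$$w^T\Phi_by=\langle W(S)S^kx,\,y\rangle=\langle(BW)(S)S^kx,\,B(S)y\rangle .$$
By (3), for every realization of $B$,
$$|\Phi_by|_{b\ell,U}^2\le(1+o(1))\sum_{i=1}^m|\langle W_i(S)S^kx,\,B(S)y\rangle|^2,$$
where $W_1,\dots,W_m$ is a $V_{b\ell}$-orthonormal basis. Average over $B$ and use (10). On $U^\perp$, use Cauchy–Schwarz. This gives
$$|\Phi_by|_{b\ell}^2\le(1+o(1))\,\ell\sum_ta(t-b\ell)|\phi_t|_{b\ell}^2+\ell\sum_{t\in I_b}|\phi_t|_{b\ell,U^\perp}^2 .$$
Sum over $b$, and apply Lemma 4 to $\{0\}$ and to $U$. $\square$

### C. Resonant Frequencies

Inequality (5) fails at resonances, so there we use unpredictability instead. Noise at a frequency reveals the filter's response near that frequency, and learning this response costs a bounded multiple of $\ln n$.

Let $e^b=x-E_{b\ell-k}\,x$. For $|\zeta|=1$, put
$$Z_b=\frac1\ell\sum_{t\in I_b}\zeta^te_t^b,\qquad\psi_b=\frac1\ell\sum_{t\in I_b}\zeta^t\phi_t .$$

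**Lemma 7:** *For each $\gamma\in(0,1)$ there is $C=C(\varepsilon,\gamma)$ such that, for all $k$ large in terms of $\varepsilon,\gamma$, all $m\le k$ and all $\zeta$,*
$$\ell\sum_bE\,|Z_b|^2|\psi_b|_{b\ell}^2\le(9\gamma m+C+o(1))\ln n.$$

*Proof:* In this proof, $C$ and $c$ denote positive constants depending only on $\varepsilon$ and $\gamma$. The number $|\psi_b|_{b\ell}$ is known at time $\tau=b\ell-k$. So we may replace $|Z_b|^2$ by $v_b^2=E_\tau|Z_b|^2\le1$.

Call $b$ *active* if $v_b>\gamma$. Since $\ell|\psi_b|_{b\ell}^2\le\sum_{t\in I_b}h_t$, the inactive blocks contribute at most $\gamma^2m\ln n$. It remains to bound the expected sum of $\ell|\psi_b|_{b\ell}^2$ over the active blocks.

*Step 1: reduction to point evaluations.* Let $\varphi(y)\propto(\sin(y/4)/y)^4$ be a probability density. Bernstein's inequality [15, Ch. 11] states that $\|f'\|_1\le\|f\|_1$ if $f\in L^1(\mathbb R)$ has Fourier transform supported in $[-1,1]$. Hence $\|\varphi^{(j)}\|_1\le1$ for all $j$.

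For $\sigma=\beta/k$, the probability weights $P_t=\int_{\sigma t}^{\sigma(t+1)}\varphi$ therefore satisfy $\|(1-S)^jP\|_1\le\sigma^j$. Fix $\beta=\beta(\varepsilon,\gamma)$ so that $\sum_t|t|P_t\le\gamma\ell$ for large $k$.

Let $g_0=\ell^{-1}\mathbf 1_{(-\ell,0]}$ and $g=P*g_0$. Write $\psi_b=\psi_b'+\psi_b''$, where $\psi_b'=\sum_tg(t-b\ell)\zeta^t\phi_t$. We have $\|g_0-g\|_1\le2\gamma$ and $\sum_b|g_0-g|(t-b\ell)\le2/\ell$. Cauchy–Schwarz and Lemma 4 give
$$\ell\sum_b|\psi_b''|_{b\ell}^2\le(4\gamma m+o(1))\ln n.\tag{11}$$
Expand $W(\zeta(1+v))=\sum_jc_jv^j$. Since $|x_t|\le1$,
$$|w^T\psi_b'|\le\|W(\zeta S^{-1})g\|_1\le\sum_j|c_j|\sigma^j\le\Big(\frac43\sum_j|c_j|^2(2\sigma)^{2j}\Big)^{1/2}.$$
Define $K_b(z)=\max\{|W(z)|^2:\|W\|_{b\ell}\le1\}$. By Parseval's identity, $|\psi_b'|_{b\ell}^2$ is at most $4/3$ times the average of $K_b$ over the circle $|z-\zeta|=2\sigma$. In view of (11), it suffices to prove, uniformly on that circle, that
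$$\ell\,E\sum_{b\text{ active}}K_b(z)\le(C+o(1))\ln n.\tag{12}$$

*Step 2: moving inside the disc.* Write $z=\rho u$ with $\rho>0$ and $|u|=1$, and write $\zeta=ue^{\mathrm i\theta/k}$. For large $k$, we have $|\theta|\le3\beta$ and $|\ln\rho|\le3\beta/k$. For an integer $p\ge3\beta$, put $r=e^{-p/k}$ and $z_p=ru$. Then $r\le\min(\rho,1/\rho)$.

For $|\alpha|\le1$, the expression
$$|1-\bar\alpha ru|^2/r=1/r+|\alpha|^2r-2\operatorname{Re}(\bar\alpha u)$$
is decreasing in $r\in(0,1]$. At $r=\min(\rho,1/\rho)$ it equals the larger of $|z-\alpha|^2/\rho$ and $|1-\bar\alpha z|^2/\rho$.

Factor $W$ into a constant and terms $z-\alpha$ or $1-\bar\alpha z$, with $|\alpha|\le1$. Replacing each $z-\alpha$ by $1-\bar\alpha z$ gives a filter $W'$ with the same modulus on the unit circle, and $|W(z)|^2\le(\rho/r)^m|W'(z_p)|^2$. By (3) and $m\le k$, for large $n$,
$$K_b(z)\le2e^{2p}K_b(z_p).\tag{13}$$

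*Step 3: an active block has noise at some $z_p$.* The functions $e^{-py}$, for integers $p\ge3\beta$, span a dense subspace of $L^1(0,\infty)$. This is Weierstrass's theorem after the substitution $e^{-y}$. Use them to approximate $\varepsilon^{-2}\mathbf 1_{(1-\varepsilon^2,1]}(y)e^{\mathrm i\theta y}$ for $\theta$ in a finite $\gamma/8$-net of $[-3\beta,3\beta]$. Then pass to Riemann sums, using $\ell/k\to\varepsilon^2$.

For large $k$ and every $|\theta|\le3\beta$, we obtain coefficients $a_p$, $3\beta\le p\le C$, with $\sum_p|a_p|\le C$ and
$$\sum_{j\ge1}\Big|\frac1\ell\mathbf 1\{k-\ell<j\le k\}\,e^{\mathrm i\theta j/k}-\frac1k\sum_pa_pe^{-pj/k}\Big|\le\frac\gamma2 .$$
Put $H_b(z)=\sum_{j\ge1}e_{\tau+j}^bz^j$. Since $E_\tau(e_t^b)^2\le1$, Minkowski's inequality gives
$$v_b\le\frac\gamma2+\frac Ck\max_p\big(E_\tau|H_b(z_p)|^2\big)^{1/2}.$$
So an active block has $E_\tau|H_b(z_p)|^2\ge ck^2$ for some $p$. With (13), this yields
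$$\mathbf 1\{b\text{ active}\}\,K_b(z)\le\frac C{k^2}\sum_pK_b(z_p)\,E_\tau|H_b(z_p)|^2.\tag{14}$$

*Step 4: each $z_p$ costs one dimension.* Let $U=\{W:W(z_p)=0\}$, which has codimension one and does not depend on $b$. Let $W$ attain $K_b(z_p)$. It is known at time $\tau$ and is a unit vector spanning $U^\perp$. Hence $|w^T\phi_t|=|\phi_t|_{b\ell,U^\perp}$.

Since $e^b$ vanishes up to time $\tau$,
$$W(z_p)H_b(z_p)=\sum_{j\ge1}z_p^j\,(W(S)e^b)_{\tau+j}.$$
The right side is $\sum_{j\ge1}z_p^jw^T\phi_{b\ell+j}$ minus its conditional mean. Bounding the variance by the second moment and using Cauchy–Schwarz gives
$$K_b(z_p)\,E_\tau|H_b(z_p)|^2\le k\,E_\tau\sum_{j\ge1}e^{-j/k}|\phi_{b\ell+j}|_{b\ell,U^\perp}^2 .$$
By Lemma 4, the expected sum of the right side over $b$ is at most $k(1+k/\ell+o(1))\ln n$. Substituting in (14) proves (12). $\square$

### D. Proof of Theorem 2

The bound $\overline c\le1$ was proved after (4).

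For the second claim, split $D_s$ into the terms $\Phi_bd_{s,\cdot}$ with $s\le b\ell\le s+k-1$, and a remainder of fewer than $\ell$ samples. This is exact because $d_{s,t}=0$ for $t<s$. There are at most $(1+\varepsilon)k/\ell$ block terms. By (4), the expected squared norms of the remainders sum to at most $\ell m\ln n$.

For fixed $b$, both $\Phi_b$ and $V_{b\ell}$ are known at time $b\ell-k$. The martingale differences $d_{s,\cdot}$ with $b\ell-k<s\le b\ell$ sum to $e^b$ on $I_b$. Also $|\cdot|_{s+k-1}\le|\cdot|_{b\ell}$ for these $s$. Lemma 5, (9), Cauchy–Schwarz and martingale orthogonality therefore give
$$R_n\le(1+\varepsilon)^2\,\frac k\ell\sum_bE|\Phi_be^b|_{b\ell}^2+2\varepsilon km\ln n+o(\ln n).\tag{15}$$

On $I_b$, split $e^b=(I-\Pi)e^b+\Pi e^b$ and use (9) again. The vector $\Phi_b(I-\Pi)e^b$ is $\Phi_by^b$ minus its conditional mean at time $b\ell-k$. Its expected squared norm is thus at most $E|\Phi_by^b|_{b\ell}^2$, and Lemma 6 applies.

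The vector $\Phi_b\Pi e^b$ is a sum of at most $2QJ$ terms $\ell\,\overline{Z_b}\,\psi_b$, one for each frequency in the support of $\hat\Pi$, with coefficients in $[0,1]$. Lemma 7 with $\gamma=\varepsilon^2/(2QJ)^2$ gives
$$\frac2\varepsilon\sum_bE|\Phi_b\Pi e^b|_{b\ell}^2\le\ell\,(18\varepsilon m+C_\varepsilon+o(1))\ln n .$$

Substituting both estimates in (15), we obtain
$$\overline c(k,m)\le4/\pi^2+O(\varepsilon)+C_\varepsilon(\ln k)/m$$
for all $m\le k$, once $k$ is large in terms of $\varepsilon$. The remaining values of $k$ are covered by $\overline c\le1$ after enlarging $C_\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

## IV. Randomized and Regularized Predictions

Both theorems hold for randomized algorithms judged by their expected loss. The upper bounds are attained by deterministic strategies. The lower bounds use a distribution on sequences that does not depend on the algorithm, so they hold for each value of its random seed. This agrees with the observation in [1] that randomization does not help under squared error.

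Both theorems also hold when the comparator pays a fixed penalty $\delta_0\|w\|^2$, as in the upper bounds of [1]. The penalty can only lower the regret, and the comparator in Lemma 1 has $\|w\|_1\le\eta$, so it pays only $O(1)$. In particular, the $k$-free leading term $mA^2\ln n$ stated in [1] cannot hold in general for an algorithm that respects the delay. It fails already for $m=1$ and $k=2$.

## V. Concluding Remarks

When the regressors are the past of a real bounded sequence and $\ln k\ll m\ll k$, the minimax regret is asymptotically a fraction $4/\pi^2$ of the interleaving bound. Square waves at suitably weighted frequencies attain this value. For $m\ll\ln k$, lacunary sinusoids force a constant of at least $1/2$.

The results take $n\to\infty$ before $k$ and $m$ grow. The upper bound comes from a minimax theorem and does not supply an efficient algorithm. We have not determined the constant for $2\le m=O(\ln k)$, or for $m$ of order $k$ and larger.
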